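\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Pl}{Proposition}
\newtheorem{coll}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ir}{[t_0,\vartheta_0]\times\mathbb{R}^n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\DHT}{{\rm D}_H\mathcal{T}}
\begin{document}

\title{A Short Proof of the Infinitesimal Characterization of Feedback Nash Equilibrium Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averboukh characterized the Nash equilibrium payoffs of a two person differential game by a directional derivative of a multivalued map. His main theorem says that a closed map is weakly invariant if and only if an infinitesimal condition holds at all nonterminal positions. We prove it by looking at a maximum point of one continuous function, without using the viability theorem or constructing approximate solutions. The control sets are compact, and the dynamics need only be continuous with sublinear growth. For Lipschitz dynamics under the Isaacs condition, the description of Nash payoffs then follows from Kleimenov's theorem, as in the original paper.
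\end{abstract}

\section{Introduction}

Feedback Nash equilibria in the formalization of N.N.~Krasovskii \cite{KS} were constructed by A.F.~Kononenko \cite{Kon} and A.F.~Kleimenov \cite{Kl}, and Kleimenov described their payoffs in terms of motions. Yu.~Averboukh \cite[Theorem 2]{Av} turned this description into an infinitesimal one. His proof consists of a continuation argument, a diagonal argument showing that an infimum is attained, and a reduction to the viability theorem of \cite{GSU}. That theorem is quoted, and it is what produces the required motion. The later single-valued version \cite[Proposition 3.2]{Av2} also quotes the viability theorem.

The proofs of the viability theorem known to us follow three routes. One can construct approximate solutions near the set from small tangent steps \cite{Had,Aub}. One can pass from tangents to normals and estimate step-by-step motions aimed at nearest points \cite{KS,CLSW}. In the Lipschitz case one can apply Gronwall's inequality to the distance from the reachable set, and then concatenate motions over finer and finer partitions \cite{FPR}. (See \cite{BDF} for recent versions of the first and third routes.) Each route builds a sequence of trajectories and ends with a convergence theorem for differential inclusions.

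The proof given here has neither stage. We define a continuous function $V$ that measures how far a point is from starting a motion in the graph of the map. One tangent step from a maximum point of $e^tV$ shows that the maximum is zero. Apart from elementary facts on continuous functions, we use only the Arzel\`a--Ascoli theorem, separation of a point from a convex set, and the fundamental theorem of calculus for Lipschitz functions. The continuation theorem and the attainment of the infimum come out as by-products.

Several ingredients are borrowed. The passage to the graph is from \cite{Av}. L\'opez Pouso \cite{LP} proved Peano's theorem by minimizing a continuous defect over Lipschitz curves; he used Tonelli approximations to show that the minimum is zero. Viability is expressed as the vanishing of a value function in \cite{BPQR,BG}, where the tool is a comparison theorem for viscosity solutions. Support functions and exponential weights are classical devices. The contribution of this note is to combine these ideas and take the maximum over the graph itself, so that neither approximations nor a comparison theorem are needed.

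\section{Preliminaries}

Two players control the system
$$\dot x=f(t,x,u,v),\qquad t\in[t_0,\vartheta_0],\quad x\in\R^n,\quad u\in P,\quad v\in Q.$$
Throughout, $P$ and $Q$ are nonempty compact sets, and $f$ is continuous and of sublinear growth. We fix $c>0$ so large that
\begin{equation}\label{growth}
\|f(t,x,u,v)\|<c(1+\|x\|)
\end{equation}
everywhere; $\|\cdot\|$ is the Euclidean norm. Put
$$\F(t,x)\triangleq{\rm co}\{f(t,x,u,v):u\in P,\ v\in Q\}.$$
This set is convex and compact. Let $\Sol(t_*,x_*)$ consist of the absolutely continuous $y:[t_*,\vartheta_0]\to\R^n$ with $y(t_*)=x_*$ and $\dot y(t)\in\F(t,y(t))$ almost everywhere.

The rest of this section is used only for Corollary~\ref{cor}. Player $i$ maximizes $\sigma_i(x(\vartheta_0))$. The \emph{game assumptions} are those of \cite{Av}: $\sigma_1,\sigma_2$ are continuous, $f$ is Lipschitz in $x$, and the Isaacs condition
$$\min_{u\in P}\max_{v\in Q}\langle s,f(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,f(t,x,u,v)\rangle$$
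holds for all $t,x,s$. Then the zero-sum game in which player $i$ maximizes $\sigma_i$ against the other player has a continuous value $\omega_i$ \cite{KS}. Let $\N(t,x)$ be the set of feedback Nash equilibrium payoffs at $(t,x)$ in Kleimenov's sense (see \cite[Definition 1]{Av}). Like \cite{Av}, we take the following description of this set from \cite{Kl}.

\begin{Pl}[Kleimenov]\label{kl}
Under the game assumptions, $(J_1,J_2)\in\N(t_*,x_*)$ if and only if some $y(\cdot)\in\Sol(t_*,x_*)$ satisfies
\begin{equation}\label{nash}
\omega_i(t,y(t))\le J_i=\sigma_i(y(\vartheta_0)),\qquad t\in[t_*,\vartheta_0],\quad i=1,2.
\end{equation}
\end{Pl}

\section{Main result}

A multivalued map $\T:\ir\to\mathcal{P}(\R^2)$ is \emph{closed} if its graph is closed. Its values may be empty or unbounded. We write $J=(J_1,J_2)$ and keep the labels of \cite{Av} for the following conditions:
\begin{itemize}
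\item[(N1)] $J_i\ge\omega_i(t,x)$, $i=1,2$, whenever $J\in\T(t,x)$;
\item[(N2)] $\T(\vartheta_0,x)=\{(\sigma_1(x),\sigma_2(x))\}$ for every $x$;
\item[(N3)] whenever $J\in\T(t_*,x_*)$, some $y(\cdot)\in\Sol(t_*,x_*)$ satisfies $J\in\T(t,y(t))$ for all $t\in[t_*,\vartheta_0]$.
\end{itemize}
Let ${\rm dist}[J,A]\triangleq\inf\{|J_1'-J_1|+|J_2'-J_2|:J'\in A\}$, with $\inf\varnothing=+\infty$. For $t<\vartheta_0$, Averboukh's derivative is
$$\DHT(t,x;J,w)\triangleq\liminf_{\delta\downarrow0,\ w'\to w}\frac{{\rm dist}[J,\T(t+\delta,x+\delta w')]}{\delta},$$
where $w'=w$ is allowed.

\begin{Th}\label{main}
Let $P,Q$ be nonempty and compact, let $f$ be continuous and satisfy \eqref{growth}, and let $\T$ be closed. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Condition {\rm(N3)} holds.
\item[\rm(b)] Whenever $t_*<\vartheta_0$ and $J\in\T(t_*,x_*)$, there are $\theta\in(t_*,\vartheta_0]$ and $y(\cdot)\in\Sol(t_*,x_*)$ with $J\in\T(t,y(t))$ for all $t\in[t_*,\theta]$.
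\item[\rm(c)] At every position $(t,x)$ with $t<\vartheta_0$ and $\T(t,x)\neq\varnothing$,
\begin{equation}\label{dh}
\sup_{J\in\T(t,x)}\ \inf_{w\in\F(t,x)}\DHT(t,x;J,w)=0.
\end{equation}
\end{itemize}
When they hold, the infimum in \eqref{dh} is attained for every $J\in\T(t,x)$.
\end{Th}

\begin{Remark}
The equivalence (a)$\Leftrightarrow$(c) is the main theorem of \cite{Av} (Theorem~2 there), and (a)$\Leftrightarrow$(b) is its Theorem~1. The last assertion is its Remark~2.
\end{Remark}

\begin{coll}\label{cor}
If the game assumptions also hold, then $\N$ is the largest closed map satisfying {\rm(N1)}, {\rm(N2)} and {\rm(c)}.
\end{coll}

The proofs are given in Section~\ref{proofs}.

\section{Example}

Theorem~2 of \cite{Av} is worded as an equivalence at a position, but it is proved and applied there with the conditions imposed at all positions, as above. The following example shows that this reading is necessary.

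Let $[t_0,\vartheta_0]=[0,1]$, $f\equiv0$ and $\sigma_1=\sigma_2\equiv0$. The map $\T(t,x)=\{(t^2(1-t),0)\}$ is closed and satisfies (N1) and (N2). Since ${\rm dist}[(0,0),\T(\delta,x')]\le\delta^2$ for every $x'$, equality \eqref{dh} holds at $(0,x)$. However, the payoff $(0,0)\in\T(0,x)$ belongs to no set $\T(t,x')$ with $0<t<1$. Thus \eqref{dh} at one position does not give a motion from that position. The opposite implication does hold position by position, as the proof of (b)$\Rightarrow$(c) shows.

\section{Weak invariance of the graph}\label{proofs}

Write $z=(x,J)\in\R^{n+2}$, and let $B$ be the closed unit ball of $\R^{n+2}$. Put
$$G\triangleq\{(t,z):J\in\T(t,x)\},\qquad \widehat\F(t,z)\triangleq\F(t,x)\times\{(0,0)\}.$$
The support function of $\widehat\F(t,z)$,
$$H(t,z,s)\triangleq\max_{u\in P,\,v\in Q}\big\langle s,(f(t,x,u,v),0,0)\big\rangle,$$
is continuous in $(t,z,s)$. By the separation theorem,
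\begin{equation}\label{sep}
h\in\widehat\F(t,z)\iff\langle s,h\rangle\le H(t,z,s)\ \text{ for all }s\in B.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
For (a)$\Rightarrow$(b) take $\theta=\vartheta_0$.

\medskip
(b)$\Rightarrow$(c). The motion $y(\cdot)$ in (b) is bounded, hence Lipschitz by \eqref{growth}. So along some sequence $\delta_k\downarrow0$ the quotients $w_k=(y(t_*+\delta_k)-x_*)/\delta_k$ converge to a vector $w$. For large $k$ we have $J\in\T(t_*+\delta_k,x_*+\delta_kw_k)$, so $\DHT(t_*,x_*;J,w)=0$. Letting $k\to\infty$ in
$$\langle s,(w_k,0,0)\rangle\le\frac1{\delta_k}\int_{t_*}^{t_*+\delta_k}H\big(t,(y(t),J),s\big)\,dt$$
and using \eqref{sep}, we get $w\in\F(t_*,x_*)$. This proves (c), with the infimum attained.

\medskip
(c)$\Rightarrow$(a). Fix $(t_*,z_*)\in G$ with $t_*<\vartheta_0$; for $t_*=\vartheta_0$ there is nothing to prove. This point belongs to the compact set
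$$K\triangleq\big\{(t,z)\in G:\ t\ge t_*,\ \ 1+\|z\|\le(1+\|z_*\|)e^{c(t-t_*)}\big\}.$$
Let $M$ be the maximum of $c(1+\|z\|)$ on $K$.

\smallskip
\emph{Step 1: the function $V$.} Let $d(t,z)$ be the Euclidean distance from $(t,z)$ to $G$, and put
$$L(t,z,h,s)\triangleq d(t,z)+\langle s,h\rangle-H(t,z,s).$$
This function is continuous. Taking first $s=0$ and then using \eqref{sep}, we see that
\begin{equation}\label{L}
L(t,z,h,s)\le0\ \text{ for all }s\in B\iff(t,z)\in G\ \text{ and }\ h\in\widehat\F(t,z).
\end{equation}
For $(\tau,\zeta)\in[t_0,\vartheta_0]\times\R^{n+2}$ define
$$V(\tau,\zeta)\triangleq\min_{z(\cdot)}\ \max_{\substack{\tau\le a\le b\le\vartheta_0\\ s\in B}}\ \int_a^bL(t,z(t),\dot z(t),s)\,dt,$$
where $z(\cdot)$ runs over \emph{all} $M$-Lipschitz curves $[\tau,\vartheta_0]\to\R^{n+2}$ with $z(\tau)=\zeta$.

Both extrema are attained, and $V$ is continuous. Indeed, since $s$ is constant, the integral equals
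\begin{equation}\label{int}
\langle s,z(b)-z(a)\rangle+\int_a^b\big[d(t,z(t))-H(t,z(t),s)\big]\,dt,
\end{equation}
which contains no derivative. Substitute
$$z(t)=\zeta+\xi(t)-\xi(\tau),\qquad a=\tau+\alpha(\vartheta_0-\tau),\qquad b=\tau+\beta(\vartheta_0-\tau),$$
where $0\le\alpha\le\beta\le1$ and $\xi$ is an $M$-Lipschitz curve on $[t_0,\vartheta_0]$ with $\xi(t_0)=0$. By the Arzel\`a--Ascoli theorem these $\xi$ form a compact set in the uniform norm. So $V$ is a minimax, over fixed compact sets, of a jointly continuous function of $(\tau,\zeta,\xi,\alpha,\beta,s)$, and the claim follows. Also $V\ge0$ (take $a=b$) and $V(\vartheta_0,\cdot)=0$.

\smallskip
\emph{Step 2: $V=0$ on $K$.} Let $(\tau,\zeta)$, $\zeta=(x,J)$, be a maximum point of $e^tV(t,z)$ on $K$. It suffices to show that $V(\tau,\zeta)=0$, so we may assume $\tau<\vartheta_0$.

By \eqref{dh}, for each $k$ there are $\delta_k\in(0,1/k)$, a vector $w_k$ within $1/k$ of $\F(\tau,x)$, and $J^k\in\T(\tau+\delta_k,x+\delta_kw_k)$ with $\|J^k-J\|<\delta_k/k$. Put $h_k=(w_k,(J^k-J)/\delta_k)$. After passing to a subsequence,
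$$q_k\triangleq(\tau+\delta_k,\zeta+\delta_kh_k)\in G,\qquad h_k\to h\in\widehat\F(\tau,\zeta).$$
Inequality \eqref{growth} is strict, so $\|h_k\|\le c(1+\|\zeta\|)\le M$ for large $k$. For such $k$ we have $1+\|\zeta+\delta_kh_k\|\le(1+\|\zeta\|)e^{c\delta_k}$, and hence $q_k\in K$.

Consider the $M$-Lipschitz curve that moves from $(\tau,\zeta)$ to $q_k$ with constant velocity $h_k$ and then follows a minimizer for $V(q_k)$. By \eqref{L}, $L(\tau,\zeta,h,s)\le0$ for all $s\in B$. Since $L$ is uniformly continuous on compact sets, there are positive $\varepsilon_k\to0$ such that $L\le\varepsilon_k$ along the straight part, for all $s\in B$. Thus, for any $a$, $b$ and $s$, the part of the integral before time $\tau+\delta_k$ is at most $\varepsilon_k\delta_k$, and the part after it is at most $V(q_k)$. By the choice of $(\tau,\zeta)$,
$$V(\tau,\zeta)\le\varepsilon_k\delta_k+V(q_k)\le\varepsilon_k\delta_k+e^{-\delta_k}V(\tau,\zeta).$$
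Therefore $V(\tau,\zeta)\le\varepsilon_k\delta_k/(1-e^{-\delta_k})\to0$.

\smallskip
\emph{Step 3: the motion.} Let $z(\cdot)$ be a minimizer for $V(t_*,z_*)=0$. Then \eqref{int} is nonpositive for all $a\le b$ in $[t_*,\vartheta_0]$ and all $s\in B$. At a point $a<\vartheta_0$ where $z(\cdot)$ is differentiable, divide by $b-a$ and let $b\downarrow a$. This gives $L(a,z(a),\dot z(a),s)\le0$ for all $s\in B$. By \eqref{L},
$$(a,z(a))\in G,\qquad\dot z(a)\in\widehat\F(a,z(a))$$
for almost every $a$. The first inclusion extends to every $a\in[t_*,\vartheta_0]$ because $G$ is closed. The second says that the $J$-component of $z(\cdot)$ is constant and its $x$-component belongs to $\Sol(t_*,x_*)$, where $x_*$ is the $x$-component of $z_*$. This is (N3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let a closed map $\T$ satisfy (N1), (N2) and (c), and let $J\in\T(t_*,x_*)$. Theorem~\ref{main} gives a motion as in (N3). Along it, (N1) and (N2) yield \eqref{nash}. Hence $J\in\N(t_*,x_*)$ by Proposition~\ref{kl}.

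The same proposition shows that $\N$ satisfies (N1) and (N2). It also satisfies (N3), since every tail of a motion with property \eqref{nash} has that property. Next, any sequence of motions with convergent initial positions has a subsequence converging uniformly to a motion \cite{KS,Aub} (extend them to $[t_0,\vartheta_0]$ by their initial values). Property \eqref{nash} passes to the limit because $\omega_i$ and $\sigma_i$ are continuous. So $\N$ is closed, and it satisfies (c) by Theorem~\ref{main}.
\end{proof}

\end{document}
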